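# K-means Local Minima and the Smallest Cluster Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a cluster can be at a local minimum of the population K-means potential. For equal-weight mixtures of at most $K$ unit-covariance Gaussians in dimension $d\ge K$, the answer is $\exp(-K/2+o(K))$. A single spherical Gaussian behaves differently. In every dimension, each cluster of each local minimum has mass at least $\exp(-\mathrm{polylog}\,K)$, although Lloyd's iteration has fixed points with a cluster of mass at most $\exp(-K^{3/4-o(1)})$. For arbitrary log-concave distributions, we show that every fixed point has all cluster masses at least $K^{-O(K)}$, and that a mass below $e^{-(K-1)}$ is possible. None of the proofs uses global optimality. They rely on Gaussian isoperimetry, Prékopa's theorem and a monotonicity formula for centroidal Voronoi tessellations.

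## 1 Introduction

The size of the smallest cluster governs many guarantees for K-means clustering. It appears in the learning rates of Klochkov et al. [1], the consistency results of Blanchard et al. [2] and the analysis of uniform sampling by Carmel and Krauthgamer [3].

It is also the central parameter in the query algorithm of Chien, Pan and Milenkovic [4]. That algorithm samples points until every cluster has been seen $m$ times. If the smallest cluster has mass $p_{\min}$, the *imbalance* is $\alpha=1/(Kp_{\min})$. The expected number of samples is at least $\alpha Km$, and the double Dixie cup analysis of [4] bounds it by $2\alpha K(\log K+m\log 2)$. To motivate the assumption that $\alpha$ is moderate, the authors recall the common view that very small clusters come from bad local minima [5].

This view raises a question of its own. *Can a local minimum have a very small cluster when the data contain no small group, and if so, how small?*

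The usual way to exclude a small cluster is to move its center to a more useful place. This move is unavailable at a local minimum, so a different argument is needed.

### 1.1 Our Contributions

We work with the potential of a probability distribution. A *fixed point* is a set of $K\ge2$ distinct centers, each the centroid of its Voronoi cell. A fixed point is *stable* if no single center can be moved so as to lower the potential to second order. For Gaussian mixtures, every local minimum is a stable fixed point. Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Theorem 1.1 (Gaussian mixtures).**

(a) Consider a finite mixture of Gaussians $N(\theta_\ell,I_d)$ with arbitrary means and smallest weight $w_{\min}$, where $d\ge K$. Every stable fixed point satisfies
$$p_{\min}\ge w_{\min}\exp\Big(-\frac K2-C\sqrt{K\log K}\Big).$$

(b) For each $\epsilon\in(0,1)$, all large $K$ and all $d\ge K$, some equal-weight mixture of $K-1$ such Gaussians has a strict local minimum with $p_{\min}=\exp(-(1-\epsilon)K/2+o(K))$.

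**Theorem 1.2 (A single Gaussian).** Let the distribution be $N(0,I_d)$.

(a) In every dimension, every stable fixed point satisfies $p_{\min}\ge\exp(-C\log^{14}K)$. If $d\ge C\log^2K$, it satisfies $p_{\min}\ge K^{-C}$.

(b) For $d\ge K$, there is a fixed point with $p_{\min}\le\exp(-K^{3/4-o(1)})$.

**Theorem 1.3 (Log-concave distributions).**

(a) Every fixed point of every log-concave density, in any dimension, satisfies $p_{\min}\ge K^{-CK}$.

(b) For every $K$, some log-concave density has a fixed point with $p_{\min}<e^{-(K-1)}$.

Thus a perfectly balanced mixture can have a local minimum with imbalance $e^{K/2-o(K)}$, and the constant $1/2$ is exact. For one spherical Gaussian, any fixed point with more than quasi-polynomial imbalance is a saddle. Theorem 1.3 is an analogue of Grünbaum's inequality for $K$ cells: the centroid condition alone gives a bound that depends only on $K$.

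The Gaussian proofs compare two estimates of the boundary mass of a cell. Stability bounds it from above, and isoperimetry bounds it from below when the cell is light. In low dimension this comparison does not suffice, because cells could shrink gradually over many scales. We exclude this with a monotonicity formula, modeled on the classical one for minimal surfaces [6]. For Theorem 1.3 we delete the lightest centers and study the facets of the remaining diagram from both sides.

The closest earlier work is that of Qian, Zhang and Chen [7], who describe the local minima of well-separated mixtures. They also use boundary terms in the local optimality conditions, and their description allows almost empty cells. Theorem 1.1 exhibits such cells at separation of order $\sqrt K$ and determines how empty they can be. Graf, Luschgy and Pagès [8] estimate cell masses asymptotically, and Levrard [9] bounds the mass near cell boundaries. Both treat globally optimal centers. On the line, log-concavity makes the fixed point unique, and hence optimal [10]. In higher dimensions we know of no earlier lower bounds of the above kind for non-optimal fixed points.

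Our results leave some gaps. We do not know whether Theorem 1.2(a) holds with $K^{-C}$ in every dimension, or whether it extends to all log-concave densities. The exponents in Theorem 1.3 differ by a factor of $\log K$. We also make no claim about finite samples, which can have many additional fixed points [11].

## 2 Background and Problem Formulation

Let $X$ have density $\mu$ on $\mathbb R^d$. For centers $\mathbf C=\{c_1,\dots,c_K\}$, put
$$\rho(x)=\min_j\|x-c_j\|^2,\qquad \phi(\mathbf C)=\mathbb E\rho(X).$$
Let $V_j$ be the Voronoi cell of $c_j$ and let $p_j=\mu(V_j)$. We write $L=\log(eK)$, and $a\lesssim b$ means $a\le Cb$. The standard normal density and upper tail are denoted by $\gamma(z)$ and $Q(z)$.

**Definition 2.1 (Fixed point).** Distinct centers form a fixed point if $p_j>0$ and $\mathbb E[X\mid X\in V_j]=c_j$ for all $j$.

Let $\nu_j$ be the law of $y=X-c_j$ given $X\in V_j$, and let $\lambda_j$ be the largest eigenvalue of its covariance. Let $r_j$ be half the distance from $c_j$ to the nearest other center. Each facet $F$ of the cell lies in a hyperplane $\{u_F\cdot y=h_F\}$, where $\|u_F\|=1$ and $2h_F$ is the distance to the neighboring center. The notation $\int_F\psi\,d\nu$ means a surface integral against the density of $\nu$, and $\nu(F)=\int_F1\,d\nu$.

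For a finite Gaussian mixture, $\phi$ is twice differentiable at distinct centers. By Pollard's formula [12], half its second derivative in the direction $(v_1,\dots,v_K)$ is
$$\sum_jp_j\|v_j\|^2-\sum_{i<j}\frac1{\|c_i-c_j\|}\int_{V_i\cap V_j}\big((x-c_i)\cdot v_i-(x-c_j)\cdot v_j\big)^2d\mu.\tag{1}$$

**Definition 2.2 (Stability).** A fixed point is stable if (1) is nonnegative whenever only one center moves. Equivalently, for every $j$ and $v$,
$$\sum_{F}\frac1{2h_F}\int_F(v\cdot y)^2d\nu_j\le\|v\|^2.\tag{2}$$

When $\mu>0$ everywhere, separating two coincident centers lowers $\phi$. Local minima of Gaussian mixtures therefore have distinct centers, and so they are stable fixed points.

We use the following standard facts.

- **(F1)** Affine images and conditioning on convex sets preserve log-concavity. If $\mu$ is log-concave and the $\ell_i$ are affine, then $t\mapsto\mu(\ell_i\ge t_i\ \forall i)$ is log-concave [13].
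- **(F2)** A centered log-concave variable $\xi$ with variance $\sigma^2$ has density at most $1/\sigma$ and satisfies $P(\xi\ge0)\ge1/e$. Hence $P(\xi\ge\sigma/6)\ge1/6$. An isotropic log-concave density on $\mathbb R$ or $\mathbb R^2$ is at most $Ce^{-\|x\|/C}$ [14, 15].
- **(F3)** If $N$ is a seminorm of a log-concave vector, then $\mathbb E\exp(N/(C\,\mathbb EN))\le2$. In particular, $(\mathbb EN^4)^{1/4}\lesssim\mathbb EN$ [16].
- **(F4)** Condition $N(\theta,I_d)$ on a convex set. The covariance is then at most $I_d$, and each one-dimensional marginal density is $e^{-s^2/2}$ times a log-concave function. Every 1-Lipschitz $\psi$ satisfies $\mathbb Ee^{s(\psi-\mathbb E\psi)}\le e^{s^2/2}$ [17, 18].
- **(F5)** A set of standard Gaussian measure $Q(z)$ has Gaussian perimeter at least $\gamma(z)\ge zQ(z)$ [19].

**Lemma 2.3 (Facet estimates).** Let $\nu$ be $N(\theta,I_d)$ conditioned on a polyhedron $V$, and let $\lambda$ be the largest eigenvalue of its covariance.

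(a) Suppose that $V$ has measure at most $Q(z)$ under $N(\theta,I_d)$. Every locally Lipschitz $\psi\ge0$ satisfies
$$z\,\mathbb E_\nu\psi\le\sum_F\int_F\psi\,d\nu+\mathbb E_\nu\|\nabla\psi\|.$$

(b) Let $y$ be the displacement from the mean of $\nu$, and let the hyperplane of a facet $F$ be at distance $h$ from that mean. For every unit vector $v$ and $i\in\{0,1\}$,
$$h\int_F(v\cdot y)^{2i}d\nu\lesssim\lambda^i\exp\big(-(h/\sqrt\lambda+h^2)/C\big).$$

## 3 Lower Bounds

This section gives the main steps. The proof of Theorem 1.1(a) and the proofs of all lemmas are in the Supplement.

**Mixtures.** On a facet, $\|y\|^2/(2h_F)$ is at least the length of the tangential part of $y$. Within a $(K-1)$-dimensional subspace containing the differences of the centers, the Gaussian noise makes this length at least about $\sqrt K$. Summing (2) over a basis of that subspace then limits the ratio of boundary mass to cell mass to about $\sqrt K$. By isoperimetry, some component gives the cell a mass of roughly $Q(\sqrt K)$ or more.

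**A single Gaussian.** The next three lemmas concern a stable fixed point of $N(0,I_d)$.

**Lemma 3.1 (Shape of a stable cell).** There is an absolute constant $C_0$ such that, for every $j$:

(a) $\log(1/p_j)\lesssim\min\{L^2/\lambda_j,\ L/\lambda_j^2\}$;

(b) $\nu_j$ has standard deviation $\gtrsim\sqrt{\lambda_j}/L$ in every direction, and $r_j\gtrsim\sqrt{\lambda_j}/L$;

(c) if $d>C_0L^2$, then $\lambda_j\gtrsim1$.

**Lemma 3.2 (No remote centers).** If $d\le C_0L^2$, then $\|c_j\|\lesssim L^7$ for all $j$.

**Lemma 3.3 (No close pairs).** If $d\le C_0L^2$, then $r_j\ge\exp(-CL^{11})$ for all $j$.

*Proof of Theorem 1.2(a).* If $d>C_0L^2$, Lemma 3.1 gives $\log(1/p_j)\lesssim L$. Otherwise, $V_j$ contains a ball of radius $\exp(-CL^{11})$ about a point of norm at most $CL^7$. Hence
$$\log(1/p_j)\lesssim L^{14}+dL^{11}+d\log(2d)\lesssim L^{14}.\qquad∎$$

**Log-concave densities.** Order the cells so that $p_1\ge\dots\ge p_K$, and put $q_j=\log(1/p_j)$.

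**Lemma 3.4 (Gap lemma).** At a fixed point of a log-concave density, if $q_k-q_{k-1}\ge8L$, then
$$\sum_{j<k}\frac1{q_k-q_j}\ge\frac18.$$

*Proof of Theorem 1.3(a).* Call $k$ large if $q_k-q_{k-1}\ge8L$, and let $U=q_K-q_1$. By the lemma,
$$U\le8KL+8\sum_j\ \sum_{\text{large }k>j}\frac{q_k-q_{k-1}}{q_k-q_j}.$$
In each inner sum the first term is at most 1. Each later term is at most $\log\frac{q_k-q_j}{q_{k-1}-q_j}$, where the denominator is at least 1. Thus $U\le8KL+8K(1+\log(1+U))$, which gives $U\lesssim KL$. Since $q_1\le\log K$, the result follows. ∎

## 4 Examples

The first two examples share one configuration. Let $n=K-1$, and let $u_1,\dots,u_n$ be unit vectors with $u_i\cdot u_j=-1/(n-1)$ for $i\ne j$. Take the centers $c_0=0$ and $c_i=2hu_i$, and put $M=\max_iu_i\cdot X$. The central cell is $V_0=\{M\le h\}$. For the mixture $\frac1n\sum_iN(bu_i,I_d)$, symmetry shows that the centers form a fixed point exactly when
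$$\mathbb E[M\mid M>h]=2h.\tag{3}$$

**A strict local minimum (Theorem 1.1(b)).** Take $b=2\sqrt{(1-\epsilon)n}$. Under component $i$, we have $M=u_i\cdot X$ except with probability $e^{-\Omega(n)}$. So the left side of (3) is $b+o(1)$, uniformly for $|2h-b|\le1$. By continuity, (3) has a solution $h=b/2+o(1)$.

Given $0\le u_i\cdot X\le h$ under component $i$, the other constraints defining $V_0$ fail with probability at most $ne^{-h^2/2}$. The event $u_i\cdot X<0$ has probability $Q(b)=o(Q(b-h))$. Therefore
$$p_0=(1+o(1))\,Q(b-h)=(1+o(1))\frac{\gamma(b-h)}h=e^{-(1-\epsilon)K/2+o(K)}.$$

It remains to show that (1) is positive definite. Consider a facet $F$ and a component mean $\theta$. Let $\delta_1$ be the distance from $\theta$ to the hyperplane of $F$, and let $\delta_2$ be the distance from the projection of $\theta$ on that hyperplane to $F$. Since $F$ is convex, Cauchy–Schwarz within the hyperplane gives, for any center $c$,
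$$\int_F(v\cdot(x-c))^2\,dN(\theta,I_d)\lesssim n\|v\|^2\gamma(\delta_1)e^{-\delta_2^2/4}.\tag{4}$$

Let $F_i=V_0\cap V_i$. For a component $j\ne i$ we have $\delta_1\ge h$ and $\delta_2\ge h/2$, so (4) is at most $e^{-\Omega(n)}p_0\|v\|^2$. For component $i$, integrating over the whole hyperplane gives
$$\int_{F_i}(v\cdot x)^2dN(bu_i,I_d)\le\gamma(b-h)\big(h^2(v\cdot u_i)^2+\|v\|^2\big).$$
Since $\frac1n\sum_i(v\cdot u_i)^2\le\|v\|^2/(n-1)$, we obtain
$$\frac1{2h}\sum_i\int_{F_i}(v\cdot x)^2d\mu\le\Big(1-\frac\epsilon2+o(1)\Big)p_0\|v\|^2.$$

In each integral in (1), use $(a-a')^2\le(1+\epsilon/4)a^2+(1+4/\epsilon)a'^2$, taking $a$ to be the term with $v_0$ when there is one. The resulting form in $v_0$ is positive definite for large $n$. Every facet is at distance at least $h-o(1)$ from every mean. By (4), the terms subtracted for $v_i$, $i\ge1$, therefore total at most $e^{-\Omega(n)}\|v_i\|^2$, while $p_i=(1-p_0)/n$. Hence (1) is positive definite. ∎

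**A Gaussian saddle (Theorem 1.2(b)).** Take $b=0$, fix a small $\epsilon>0$, and put $h^*=(1+\epsilon)\sqrt{(\log n)/2}$. Slepian's inequality gives
$$P(M\le h^*)\le(1-Q(h^*))^n\le\exp\big(-n^{1-(1+\epsilon)^2/4-o(1)}\big).$$
Since $\mathbb EM\le\sqrt{2\log n}$, the left side of (3) is below $2h^*$ at $h=h^*$ for large $n$. It is positive at $h=0$. So (3) has a solution in $(0,h^*)$, and $p_0$ obeys the displayed bound. Now let $\epsilon\to0$. ∎

**A log-concave fixed point (Theorem 1.3(b)).** Let $c_0,\dots,c_n$ be the vertices of a regular simplex with unit edges in $\mathbb R^n$, where $n=K-1$. The functions $x_j=\|x-c_j\|^2-\|x-c_0\|^2$, $1\le j\le n$, are affine coordinates. In these coordinates, $c_0=(1,\dots,1)$ and $c_j=-e_j$.

Let the variables $x_j+b$ be independent standard exponentials. By continuity, we can choose $b$ so that $\mathbb E[\min_jx_j\mid\min_jx_j<0]=-1$. Necessarily $b>1$. The cell $V_0$ is the positive orthant, and $V_j$ is the set where $x_j$ is negative and is the smallest coordinate. By memorylessness, their centroids are $c_0$ and $c_j$. Finally, $p_0=e^{-nb}<e^{-(K-1)}$. ∎

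## Supplement

### Proof of Lemma 2.3

(a) By (F5), each set $V\cap\{\psi>s\}$ has Gaussian perimeter at least $z$ times its measure. Integrate over $s>0$ and apply the coarea formula.

(b) Let $\sigma\le\sqrt\lambda\le1$ be the standard deviation of $u_F\cdot y$. Write $v\cdot y=a\,(u_F\cdot y)/\sigma+a'\xi$, where $((u_F\cdot y)/\sigma,\xi)$ is isotropic and $a^2+a'^2\le\lambda$. Omit $\xi$ if $v$ is parallel to $u_F$. Apply the density bound in (F2) to the sections $\{u_F\cdot y=s\}$ and let $s\uparrow h$. This gives
$$\int_F(v\cdot y)^{4i}d\nu\lesssim\lambda^{2i}\sigma^{-1}e^{-h/(C\sigma)}.$$

The density of $u_F\cdot y$ has a maximum of order $1/\sigma$. By (F2), its mode is within $C\sigma\le C$ of zero. Then (F4) gives $\nu(F)\lesssim\sigma^{-1}e^{-h^2/4}$. Combine the two bounds by Cauchy–Schwarz, multiply by $h$, and absorb the factor $h/\sigma$ into the exponential. ∎

### Proof of Theorem 1.1(a)

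Fix a cell $V$, with law $\nu$. Then $\nu$ is a convex combination of the laws $\nu^\ell$ obtained by conditioning each component on $V$. Put $S=\sum_F\nu(F)$ and $S_\ell=\sum_F\nu^\ell(F)$. Let $k=K-1$, and let $P$ be the orthogonal projection onto a $k$-dimensional subspace containing all differences of centers.

*Step 1: Consequences of stability.* Since $d>k$, there is a unit vector $v$ with $Pv=0$. The cell is a cylinder in this direction. Under each component, $v\cdot y$ has variance 1 and is independent of $Py$. So (2) gives $\sum_F\nu(F)/h_F\le2$.

Summing (2) over an orthonormal basis of the range of $P$ gives
$$\sum_F\int_F\frac{h_F^2+\operatorname{dist}(Py,\mathbb Ru_F)^2}{2h_F}\,d\nu\le k.$$
In particular, $\sum_Fh_F\nu(F)\le2k$, and Cauchy–Schwarz yields $S\le2\sqrt k$. Define the 1-Lipschitz function $\psi(y)=\min_F\operatorname{dist}(Py,\mathbb Ru_F)$. The same display and the AM–GM inequality give $\sum_F\int_F\psi\,d\nu\le k$.

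*Step 2: Isoperimetry.* Let $Q(z)$ be the largest mass that any component assigns to $V$. Apply Lemma 2.3(a) to each $\nu^\ell$, first with the constant function and then with $\psi$. Averaging over $\ell$, we obtain
$$z\le2\sqrt k,\qquad z\,\mathbb E_\nu\psi\le k+1.\tag{5}$$

*Step 3: The mean of $\psi$.* Fix $\ell$. Let $\bar y$ be the mean of $\nu^\ell$, let $\delta_F$ be its distance to the hyperplane of $F$, and put $T=\mathbb E_{\nu^\ell}\|P(y-\bar y)\|^2$. The divergence theorem for the field $P(y-\bar y)$ gives
$$k-T=\sum_F\delta_F\,\nu^\ell(F)\lesssim\sqrt L\,S_\ell+1.$$
For the inequality, apply Lemma 2.3(b) to the fewer than $K$ facets with $\delta_F>C\sqrt L$.

By (F4), each function $\operatorname{dist}(Py,\mathbb Ru_F)$ has second moment at least $T-1$ and variance at most 1. Its mean is thus at least $\sqrt{(T-2)_+}\ge(T-2)/\sqrt k$. The concentration bound in (F4) then gives
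$$\mathbb E_{\nu^\ell}\psi\ge\frac{T-2}{\sqrt k}-\sqrt{2L}.$$
Averaging over $\ell$ and using $S\le2\sqrt k$, we find $\mathbb E_\nu\psi\ge\sqrt k-C\sqrt L$.

Now (5) gives $z\le\sqrt k+C\sqrt L$, by its second inequality for large $K$ and its first for bounded $K$. Finally, $\mu(V)\ge w_{\min}Q(z)$. ∎

### Proof of Lemma 3.1

We drop the index $j$. Let $v$ be a unit eigenvector for $\lambda$, and put $f(y)=(v\cdot y)^2$ and $b_F=\int_Ff\,d\nu$. Stability says that $\sum_Fb_F/h_F\le2$.

Let $H=C\min\{L\sqrt\lambda,\sqrt L\}$ with $C$ large, so that $H\ge\sqrt\lambda$. By Lemma 2.3(b), $h_Fb_F\lesssim\lambda/K$ whenever $h_F>H$. Using stability for the remaining facets, we get
$$\sum_Fb_F\lesssim H,\qquad\sum_Fh_Fb_F\lesssim H^2.\tag{6}$$

(a) Write $p=Q(z)$. Lemma 2.3(a) with $\psi=f$ gives $z\lambda\lesssim H$. Hence $\log(1/p)\lesssim1+z_+^2\lesssim H^2/\lambda^2$, as claimed.

Jensen's inequality also gives $e^{\|c\|^2}\le\mathbb E[e^{c\cdot X}\mid V]\le e^{\|c\|^2/2}/p$. Consequently,
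$$\|c\|\lesssim L/\sqrt\lambda.\tag{7}$$

(b) Fix a unit vector $e$, and let $\sigma$ be the standard deviation of $e\cdot y$. Consider the probability density $\tilde\nu=f\nu/\lambda$. By Cauchy–Schwarz and (F3), $\mathbb E_{\tilde\nu}|e\cdot y|\lesssim\sigma\le1$.

Inside the cell, $\nabla\log\nu=-(c+y)$. So the total variation of $\tilde\nu$ in direction $e$, including its jumps, is at most
$$\frac1\lambda\Big(\sum_Fb_F+2\,\mathbb E_\nu|v\cdot y|+\mathbb E_\nu\big[f\,|e\cdot(c+y)|\big]\Big)\lesssim\frac L{\sqrt\lambda},$$
by (6) and (7). This quantity bounds the density of $e\cdot y$ under $\tilde\nu$. Therefore $\sigma\gtrsim\mathbb E_{\tilde\nu}|e\cdot y|\gtrsim\sqrt\lambda/L$. If $e$ points to the nearest other center, then $e\cdot y\le r$ on the cell, and (F2) gives $r\ge\sigma/6$.

(c) The divergence theorem for the field $f(y)y$, together with (F3) and (7), gives
$$\sum_Fh_Fb_F=\mathbb E_\nu\big[f\,(d+2-\|y\|^2-c\cdot y)\big]\ge\lambda\,(d-Cd\lambda-CL).$$
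By (6), $d(1-C\lambda)\lesssim L^2$. The claim follows for large $C_0$. ∎

### Proof of Lemma 3.2

Let $R\theta$ be a center, with $\|\theta\|=1$. We translate the Gaussian toward it and follow the potential $m(\tau)=\mathbb E\rho(X+\tau\theta)$. Clearly $m(R)\le d$. With probability at least $1/2$, the first coordinate is at distance at least $1/(2K)$ from that of every center. Hence $m(\tau)\ge1/(8K^2)$ for all $\tau$.

Fix $\tau>0$, and let $\pi_j=P(X+\tau\theta\in V_j)$. On this cell, the displacement $y$ from $c_j$ has the law $\nu_j^\tau\propto e^{\tau\theta\cdot y}\nu_j$. Let $\beta_j$ be the mean of $\tau\theta\cdot y$ under $\nu^\tau_j$. Since $\nu_j$ is centered, $\beta_j\ge0$. Moreover,
$$\tau m'(\tau)=2\sum_j\pi_j\beta_j.\tag{8}$$
In particular, $m\le d$ on $[0,R]$.

*Step 1: A bound within one cell.* Let $\xi$ be centered and log-concave with variance 1. For $0<s\le1/C$, (F2) and (F3) give $\mathbb Ee^{s\xi}\le2$ and
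$$\mathbb E\xi e^{s\xi}=\mathbb E\xi(e^{s\xi}-1)\ge s\,\mathbb E\xi_+^2\gtrsim s.$$
The tilted mean is nondecreasing in $s$, so it is always $\gtrsim\min\{s,1\}$.

Now let $s$ be the standard deviation of $\tau\theta\cdot y$ under $\nu_j$. We obtain $\beta_j\gtrsim\min\{s^2,s\}$. Since $s\gtrsim\tau\sqrt{\lambda_j}/L$ by Lemma 3.1(b),
$$\lambda_j\lesssim L^2\beta_j(1+\beta_j)/\tau^2.$$

The relative entropy of $\nu_j^\tau$ with respect to $\nu_j$ is $\beta_j-\log\mathbb E_{\nu_j}e^{\tau\theta\cdot y}\le\beta_j$. The variational formula for entropy and (F3) give $\mathbb E_{\nu_j^\tau}\|y\|\lesssim\sqrt{d\lambda_j}\,(1+\beta_j)$. Applying (F3) to the log-concave law $\nu_j^\tau$, and using $d\lesssim L^2$, we get
$$\mathbb E_{\nu_j^\tau}\|y\|^2\lesssim L^4\beta_j(1+\beta_j)^3/\tau^2.\tag{9}$$

*Step 2: A differential inequality.* Let $L\le\tau\le R$. The function $\sqrt\rho$ is 1-Lipschitz and has mean at most $\sqrt d$ under the translated Gaussian. By concentration, $\mathbb E(\rho-CL^2)_+\le1/(16K^2)\le m/2$ for large $C$.

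Put $B=\sqrt{\tau/L}\ge1$. Use (9) on the cells with $\beta_j\le B$. On the other cells, use $\min\{\rho,CL^2\}\le CL^2\beta_j/B$. With (8), this gives
$$m\lesssim\Big(\frac{L^4B^3}{\tau^2}+\frac{L^2}B\Big)\tau m'\lesssim L^{5/2}\sqrt\tau\,m'.$$
If $R>L$, integration yields $\sqrt R-\sqrt L\lesssim L^{5/2}\log(8dK^2)\lesssim L^{7/2}$. ∎

### Proof of Lemma 3.3

*Step 1: Small cells are bounded.* We claim that if $r_j\le1/(CL^9)$, then
$$\|x-c_j\|\le12d^{3/2}\sqrt{\lambda_j}\le Ar_j\quad\text{on }V_j,\qquad\text{where }A=CL^4.\tag{10}$$
The second inequality follows from Lemma 3.1(b). For the first, put $a=\sqrt{d\lambda_j}\lesssim L^2r_j$. By Lemma 3.2, the density of $\nu_j$ varies by a factor of at most 2 on the part of the cell where $\|y\|\le8a$. The part $P_0$ where $\|y\|\le2a$ has $\nu_j$-mass at least $3/4$.

Suppose that the cell contains a point $y^*$ with $\|y^*\|=12da$. By convexity, it contains $(1-\frac1{2d})P_0+\frac1{2d}y^*$. This set lies in $\{4a\le\|y\|\le8a\}$ and has mass at least $3/16$. Markov's inequality allows only $1/16$, which proves (10).

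*Step 2: Setup.* Label the center under study $c_0$ and move the origin there. Write $a_j=c_j-c_0$ and $Z_j=\|a_j\|^2$. The density is now proportional to $g(x)=e^{-c_0\cdot x-\|x\|^2/2}$. Define
$$Y(x)=\|x\|^2-\rho(x)=\max_j(2a_j\cdot x-Z_j)\ge0,\qquad S_t=\{Y\le t\},$$
and let $Z(x)=Z_j$ on $V_j$. Put $t_0=r_0^2$ and $t_1=\exp(-C_1L^3)$, where the constant $C_1$ is chosen last. We may assume $t_0<t_1$. Below, $t\in[t_0,t_1]$.

Let $x\in S_t$, and let $V_j$ contain $x/2$. From $Y(x/2)\ge0$ we get $a_j\cdot x\ge Z_j$, and hence $Z_j\le Y(x)\le t$. Thus $r_j\le\sqrt t$, and (10) gives
$$\|x\|\le4A\sqrt t\quad\text{on }S_t.\tag{11}$$
Every cell that meets $S_t$ therefore has $\|a_j\|\le8A\sqrt t$ and $r_j\le4A\sqrt t$. For large $C_1$, each such cell satisfies (10), and $1/2\le g\le2$ throughout it.

Define
$$D_j(t)=\int_{V_j\cap S_t}(Z_j-Y)\,g\,dx,\qquad D=\sum_jD_j.$$
On $V_j$ we have $Z_j-Y=-2a_j\cdot(x-a_j)$, which has mean zero by the centroid condition. It follows that $D_j\ge0$. Indeed, for $t\le Z_j$ the integrand is nonnegative, and for $t>Z_j$ only negative values have been omitted.

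*Step 3: The monotonicity formula.* Let $\kappa$ be the volume of the unit ball and let $N=d/2+1$. Define
$$E(t)=\frac1{\kappa t^N}\int\big[(t-Y)_+-(t-\|x\|^2)_+\big]dx.$$
The integrand lies between $0$ and $\rho\mathbf 1_{S_t}$, and it equals $\rho$ on the ball of radius $\sqrt t$. By (F2), a coordinate of a uniform point in that ball has density at most $\sqrt{(d+2)/t}$. Hence
$$\frac1{CdK^2}\le E(t)\le\frac1{\kappa t^N}\int_{S_t}\rho\,dx.\tag{12}$$

We have $x\cdot\nabla Y=Y+Z$ almost everywhere. The divergence theorem for the field $x\,(t-Y)_+$ therefore gives
$$d\int(t-Y)_+dx=\int_{S_t}(Y+Z)\,dx.\tag{13}$$
Since $\frac{d}{dt}\int(t-Y)_+dx=\operatorname{vol}(S_t)$, this rearranges to
$$tE'(t)=-\frac1{2\kappa t^N}\int_{S_t}(Z-Y)\,dx.$$

On $S_t$ we have $|Z-Y|\lesssim A^2t$ and $|g-1|\lesssim L^7A\sqrt t$. By (11), $\operatorname{vol}(S_t)\le\kappa(4A)^dt^{d/2}$, and $(4A)^d\le e^{CL^3}$. Writing $J(t)=D(t)/(\kappa t^N)$, we conclude that
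$$tE'\le-\tfrac12J+e^{CL^3}\sqrt t.\tag{14}$$

*Step 4: Bounding the potential by $D$.* We claim that for $j\ne0$,
$$\int_{V_j\cap S_t}\rho\,dx\lesssim L^8\Big(D_j(t)+\int_0^tD_j(s)\frac{ds}s\Big).\tag{15}$$
We may assume that $V_j$ meets $S_t$. Let $12\delta$ be the standard deviation of $Z_j-Y$ on this cell. Lemma 3.1(b) gives
$$\delta\gtrsim\|a_j\|\sqrt{\lambda_j}/L,\qquad\sqrt{\lambda_j}\lesssim Lr_j\le L\|a_j\|.$$
By (10), it follows that $\rho\lesssim L^6\lambda_j\lesssim L^8\min\{\delta,\delta^2/Z_j\}$ on $V_j$.

If $t\le Z_j-\delta$, then $D_j(t)\ge\frac\delta2\operatorname{vol}(V_j\cap S_t)$, and (15) holds.

Suppose instead that $t>Z_j-\delta$. By (F2), the event $Y\le Z_j-2\delta$ has conditional probability at least $1/6$ on the cell. In particular, $Z_j\ge2\delta$. For $s\in[Z_j-2\delta,Z_j-\delta]$ we get $D_j(s)\gtrsim\delta\operatorname{vol}(V_j)$. So the integral over $s$ in (15) is $\gtrsim\delta^2\operatorname{vol}(V_j)/Z_j$, and (15) holds again.

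*Step 5: Decay across scales.* Define
$$G(t)=\frac1{\kappa t^N}\Big(\int_{V_0}\rho\,dx+\int_0^tD(s)\frac{ds}s\Big),\qquad\Psi=4E+G.$$
By (12) and (15), $\Psi\lesssim L^8(J+G)$. Also, $tG'=J-NG$. Together with (14), this gives
$$t\Psi'\le-(J+G)+e^{CL^3}\sqrt t\le-\frac\Psi{CL^8}.$$
In the last step, we use the lower bound in (12) and take $C_1$ large enough to absorb the error.

It remains to bound $\Psi(t_0)$. By (11), $E(t_0)\le(4A)^d$. By (10), $\int_{V_0}\rho\,dx\le\kappa A^{d+2}t_0^N$. Identity (13) also holds at levels $0<s\le t_0$, so
$$D(s)\le2\int_{S_s}Z\,dx\le2d\,s\operatorname{vol}(S_{t_0}).$$
These bounds give $\Psi(t_0)\le e^{CL^3}$.

On the other hand, $\Psi(t_1)\ge1/(CdK^2)$ by (12). Integrating the differential inequality yields $\log(t_1/t_0)\lesssim L^{11}$. Hence $r_0\ge\exp(-CL^{11})$. ∎

### Proof of Lemma 3.4

Let $W$ be the cell of $c_k$ in the diagram of $c_1,\dots,c_k$. For $j<k$, let $W_j$ be the cell of $c_j$ in the diagram of $c_1,\dots,c_{k-1}$. Up to null sets, $V_k\subseteq W\subseteq V_k\cup\dots\cup V_K$. So $p=\mu(W)$ satisfies $p_k\le p\le Kp_k$.

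For $j<k$, define the affine function
$$\ell_j(x)=\frac{\|x-c_j\|^2-\|x-c_k\|^2}{\|c_j-c_k\|^2}.$$
By the centroid condition, it has mean $-1$ on $V_j$ and mean $1$ on $V_k$. We also have
$$W=\{\ell_j\ge0\ \forall j<k\},\qquad W\cap W_j=W_j\cap\{\ell_j\ge0\},$$
$$F_j:=W\cap\{\ell_j=0\}=W_j\cap\{\ell_j=0\}.$$
Put
$$m_j=\frac{\mu(W\cap W_j)}p,\qquad a_j=\frac1{p\,\|\nabla\ell_j\|}\int_{F_j}d\mu,$$
so that $\sum_{j<k}m_j=1$.

The hyperplane $\{\ell_j=0\}$ meets the interior of the support of $\mu$, so the density is continuous almost everywhere on it. It also differs from the other hyperplanes that bound $W$ or $W_j$. The derivatives used below therefore exist by dominated convergence.

*Step 1: The heavy side.* The function $T(t)=\mu(W_j\cap\{\ell_j\ge t\})$ is log-concave by (F1). It satisfies $T(0)=m_jp$ and $T'(0)=-a_jp$. Since $V_j\subseteq W_j$, (F2) gives $T(-1)\ge p_j/e$. If $m_j>0$, concavity of $\log T$ yields
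$$\frac{a_j}{m_j}\ge\log\frac{T(-1)}{T(0)}\ge q_k-q_j-L\ge\frac{q_k-q_j}2.\tag{16}$$

*Step 2: The light side.* The function $t\mapsto\log\mu(\ell_j\ge t_j\ \forall j<k)$ is concave, with partial derivatives $-a_j$ at zero. It lies below its tangent plane. So for all $t\ge0$,
$$P(\ell_j\ge t_j\ \forall j<k\mid W)\le\exp\Big(-\sum_ja_jt_j\Big).$$

Let $I=\{j:a_j>2\}$. For $\zeta\ge0$ we have $e^{\zeta/2}=1+\int_0^\infty\frac12e^{s/2}\mathbf 1\{\zeta\ge s\}\,ds$. Apply this with $\zeta=a_j\ell_j$, multiply over $j\in I$, and bound each term of the expanded product by the previous display. We obtain
$$\mathbb E\Big[\exp\Big(\tfrac12\sum_{j\in I}a_j\ell_j\Big)\,\Big|\,W\Big]\le2^{|I|}.$$
Conditioning on $V_k$ instead of $W$ costs a factor of at most $K$. Jensen's inequality then gives $\frac12\sum_{j\in I}a_j\le\log K+|I|\log2$. Hence
$$\sum_{j<k}(a_j-2)_+\le2L.\tag{17}$$

Combining (16), (17) and the assumption $q_k-q_{k-1}\ge8L$, we get
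$$1=\sum_{j<k}m_j\le\sum_{j<k}\frac{2a_j}{q_k-q_j}\le\sum_{j<k}\frac4{q_k-q_j}+\frac12,$$
which proves the lemma. ∎
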